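\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\HH}{{\cal H}}
\newcommand{\NN}{{\cal N}}
\newcommand{\CC}{{\cal C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\Prob}{\mathop{\rm Prob}}

\begin{document}

\title{Repulsion of levels from the Fermi energy in lattice models\\
of a disordered grain coupled to a superconductor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Altland-Zirnbauer gap of a grain in contact with a superconductor is
derived without assuming ergodicity or random-matrix statistics. We treat
lattice models with Gaussian disorder in the site energies, and in either
the complex hopping amplitudes (at bounded coordination number) or the
complex coupling to the superconductor. If all $M$ sites are coupled, the
mean number of excitations below $s/M$, in units of the disorder strength,
is at most $Cs^3(1+1/g)$ in any dimension and any orbital magnetic field.
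Here $g$ is the counterpart of the Andreev conductance. The bound is optimal
for a disordered coupling if long-range terms are admitted, and it extends
to a point contact under a bound on the dwell time. For a fully coupled
nearest-neighbor lattice whose zero-energy Green function decays
exponentially, as it does at strong disorder, the mean number of
excitations below $E$ is of order $ME^3$. This is the integrated form of a
law predicted by Senthil and Fisher.
\end{abstract}

\maketitle

A magnetic field closes the gap that a superconductor induces in a
neighboring metal, but a remnant of it survives. Altland and Zirnbauer
\cite{az} observed that an excitation at energy $E$ is repelled by its
mirror image at $-E$, which depletes the spectrum over a range of the order
of the mean level spacing $\delta$. Frahm, Brouwer, Melsen, and Beenakker
\cite{fbmb} determined how strong the coupling has to be for this to happen.
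At low energies their result for the mean number of excitations below $E$
reduces to
\begin{equation}
\label{eq:rmt}
\langle\NN(E)\rangle\simeq\frac{2\pi^2}{9}
\left(1+\frac{3}{g_{\rm A}}\right)\left(\frac{E}{\delta}\right)^3 .
\end{equation}
Here $g_{\rm A}\simeq\frac12N\Gamma^2$ is the Andreev conductance of a
contact with $N$ modes of tunnel probability $\Gamma\ll1$. The gap is fully
developed once $g_{\rm A}\gtrsim1$.

That calculation takes the Hamiltonian of the isolated grain from the
Gaussian unitary ensemble, and the later one of Koziy and Skvortsov
\cite{ks} keeps only the zero mode of a $\sigma$-model. Either way the grain
is assumed to be ergodic. For the opposite case of localized quasiparticles,
Senthil and Fisher \cite{sf} argued that the density of states of an
infinite system vanishes as $E^2$, or as $|E|$ if time-reversal symmetry is
preserved. They confirmed the first law by a supersymmetric calculation in
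one dimension. Exact results exist for unitary networks with a Haar
distributed SU(2) matrix on every link, which map onto classical loops
\cite{network}. For Hamiltonians with short-range disorder one has proofs of
localization \cite{loc} and analogues of Wegner's estimate
\cite{wegner,kmm,es}. The closest to our setting is due to Elgart and Schmidt
\cite{es}. They showed, for a random potential and a random real pair
potential on each of $M$ sites, that a level lies within $E$ of a given
energy with probability at most $CME$. A bound linear in $E$ holds equally
for a normal metal, so it does not detect the gap.

In this paper we prove that Eq.~(\ref{eq:rmt}) holds as an upper bound, up
to a constant factor, with no assumption of ergodicity. The result is for
the two lattice models with local Gaussian disorder defined below. When the
whole grain is coupled to the superconductor, $\delta$ is replaced by the
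disorder strength divided by the number of sites, and it does not matter
whether the grain is metallic, critical, or insulating. For a point contact
a dwell time enters as well. Both the cubic power and the criterion
$N\Gamma^2\gtrsim1$ are retained, and an example shows that the bound cannot
be improved in this generality. For a fully coupled grain at fixed coupling
strength we also obtain one cubic factor for each low-lying level, and we
show that levels on the scale of the spacing have extended wave functions
with high probability. Finally we prove the law of Senthil and Fisher, in
integrated form, wherever the zero-energy Green function decays
exponentially. The main tool is a deformation of the disorder which moves a
level without changing its wave function.

The grain has $M$ sites. A set $S$ of $N$ sites touches the superconductor,
and $P$ is the projector onto $S$. As in Ref.~\cite{fbmb}, the excitation
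energies are the eigenvalues of an effective Hamiltonian
\begin{equation}
\label{eq:ham}
\HH=\begin{pmatrix}H&\Delta\\ \Delta^*&-H^*\end{pmatrix},\qquad
H=H^\dagger,\quad\Delta=\Delta^{\rm T},
\end{equation}
where $\Delta=P\Delta P$. The entries lie in $\FF=\mathbb C$ (class C,
$\beta=2$) or, with time-reversal symmetry, in $\FF=\mathbb R$ (class CI,
$\beta=1$). We abbreviate $\nu=\beta+1$. The matrices (\ref{eq:ham}) are the
Hermitian matrices that anticommute with the antiunitary map
$\CC(\psi_e,\psi_h)=(-\psi_h^*,\psi_e^*)$. Their eigenvalues come in pairs
$\pm E_k$, with $0\le E_1\le E_2\le\cdots$ and orthonormal eigenvectors
$\Psi_k$, $\CC\Psi_k$. The number of $E_k\le E$ is $\NN(E)$.

We write $\Psi(x)\in\FF^2$ for the electron and hole amplitudes at site $x$,
and $\HH_{xy}$ for the $2\times2$ blocks. Their operator norm is denoted by
$|\cdot|$. A superscript $(x)$ means that site $x$ has been deleted. The
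diagonal blocks have the form
\begin{equation}
\HH_{xx}=\hat v_x=\begin{pmatrix}V_x&\Delta_x\\ \Delta_x^*&-V_x\end{pmatrix},
\qquad v_x=(V_x,\Delta_x)\in\mathbb R\times\FF=\mathbb R^\nu .
\end{equation}
Every traceless Hermitian $2\times2$ matrix is $\hat a$ for some
$a\in\mathbb R^\nu$, and $\hat a^2=|a|^2$.

The unit of energy is the strength of the potential disorder, and
$0<\gamma\le1$ measures the coupling. All $\chi$'s below are independent
Gaussians, whose real components are independent with zero mean and unit
variance.

{\em Model A} has a fixed coupling, so that all disorder is in the metal.
Here $\beta=2$, and $\Delta$ is a nonrandom diagonal matrix with
$\gamma\le|\Delta_x|\le1$ on $S$. Each $x\in S$ is joined by bonds to at most
$D$ other sites, and $H_{xy}=0$ for the remaining $y\ne x$. On these sites
and bonds
\begin{equation}
V_x=\bar V_x+\chi_x,\quad H_{xy}=\bar H_{xy}+w_{xy}\chi_{xy},\qquad
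|\bar V_x|\le1/\kappa,\quad|\bar H_{xy}|\le w_{xy}/\kappa,
\end{equation}
with $\chi_x$ real, $\chi_{xy}$ complex, $w_{xy}>0$, and $0<\kappa\le1$. The
elements of $H$ among the sites outside $S$ are arbitrary and nonrandom. We
put $g=N\kappa^2\gamma^2$.

{\em Model B} has a disordered barrier, and $\beta=1$ or $2$. We start from
an arbitrary nonrandom matrix (\ref{eq:ham}) with $\Delta=P\Delta P$. At each
$x\in S$ we add a real $\chi_x$ to $V_x$, and we add $\gamma\chi'_x$ with
$\chi'_x\in\FF$ to $\Delta_x$. We put $g=N\gamma^2$.

The parameter $\gamma$ corresponds to $\Gamma$, so $g$ corresponds to
$g_{\rm A}$. The phases of the hopping amplitudes are unrestricted, which
allows for any orbital magnetic field. Our main result is expressed through
the function
\begin{equation}
f(s)=\min\{s,\;s^\nu(1+g^{-\beta/2})\}.
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\em In both models the following bounds
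hold, with $C$ depending only on $D$ in model A and an absolute constant in
model B.

(i) If $N=M$, then $\langle\NN(E)\rangle\le Cf(ME)$ for all $E>0$.

(ii) For any $N$ and any $\tau>0$, let ${\cal A}$ be the event that
$\|(H-iP)^{-1}\|<\tau$ and $\|\Delta\|\le1$. Then
$\langle\NN(E)1_{\cal A}\rangle\le Cf(N\tau E)$ for $0<E\le1/(6\tau)$.}
\medskip

For $\beta=2$ and $g\gtrsim1$, part (i) says that the lowest excitation lies
below $s/M$ with probability $O(s^3)$. In model A with $\gamma$ of order one,
this requires a relative hopping disorder $\kappa$ of only $M^{-1/2}$. In
part (ii), $\tau$ bounds the dwell time in the normal grain when the contact
is opened. Some such condition is needed, because states that never reach
the contact cannot feel it. For a chaotic grain with many open modes $\tau$
is of order $1/(N\delta)$ \cite{delay}, so that $N\tau E$ is of order
$E/\delta$.

The proof starts from two elementary facts, valid for any matrix
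(\ref{eq:ham}). The letters $C$ and $c$ denote positive constants whose value
may change from line to line. For $\eta>0$ consider the self-energy
\begin{equation}
\label{eq:self}
\Sigma_x(i\eta)=\sum_{y,y'\ne x}\HH_{xy}
\bigl[(\HH^{(x)}-i\eta)^{-1}\bigr]_{yy'}\HH_{y'x}.
\end{equation}
Its Hermitian part anticommutes with $\CC$ and is therefore traceless. Its
imaginary part is non-negative and commutes with $\CC$, so it is a multiple of
the unit matrix. Thus $\Sigma_x(i\eta)=\hat a+i(\sigma-\eta)$, where $a$ and
$\sigma\ge\eta$ do not depend on $v_x$. The $xx$ block of $(\HH-i\eta)^{-1}$
is $(\hat v_x-\hat a-i\sigma)^{-1}$, and the imaginary part of its trace
gives
\begin{equation}
\label{eq:local}
\sum_k\frac{\eta\,|\Psi_k(x)|^2}{E_k^2+\eta^2}
=\frac{\sigma}{|v_x-a|^2+\sigma^2}.
\end{equation}
The integral of the right-hand side over $V_x$ is at most $\pi$. With
$\eta=E$ we also get a bound on the local counting function,
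\begin{equation}
\label{eq:nx}
n_x(E)\equiv\sum_{E_k\le E}|\Psi_k(x)|^2\le\frac{2E\sigma}{|v_x-a|^2+\sigma^2},
\qquad\sum_xn_x(E)=\NN(E).
\end{equation}

The second fact is the interlacing inequality
\begin{equation}
\label{eq:inter}
E_k^{(x)}\le E_{k+1}.
\end{equation}
Indeed, the span of $\Psi_j$ and $\CC\Psi_j$ with $j\le k+1$ contains a
subspace of dimension $2k$ that vanishes at $x$. On this subspace
$\|\HH^{(x)}\Psi\|\le\|\HH\Psi\|\le E_{k+1}\|\Psi\|$, and the min-max
principle applies.

Both models will be reduced to the following statement. In it $R^{-1/2}$ is
the distance over which all $v_x$ can be moved at once at little cost in
probability.

\medskip\noindent{\bf Proposition.} {\em Let
$\HH=\HH^0(\omega)+\bigoplus_x\hat v_x$ be a matrix (\ref{eq:ham}) on $N$
sites, with a background that depends on random variables $\omega$. Suppose
that, given $\omega$, the vector $v=(v_x)$ has a density $p$, and that there
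is a function $R(\omega,v)>0$ with two properties.

(a) If $p(v)>0$ and $\max_x|h_x|^2\le1/R(v)$, then
$p(v+h)p(v-h)\ge c\,p(v)^2$ and $R(v\pm h)\ge cR(v)$.

(b) For each $x$ one has $R\le\theta_x^2R_x$, where $\theta_x\ge1$, the
function $R_x$ does not depend on $V_x$, and $\langle R_x\rangle\le\bar R$.
The density of $V_x$, given all other variables, is at most $C\theta_x^{-3}$.

\noindent Then, with a constant that depends only on those in (a) and (b),}
\begin{equation}
\label{eq:prop}
\langle\NN(E)\rangle\le C\min\bigl\{NE,\;N(N^\beta+\bar R^{\beta/2})E^\nu\bigr\}.
\end{equation}

The linear bound follows by integrating Eq.~(\ref{eq:nx}) over $V_x$. It
holds also for the restriction of $\HH$ to any subset of the sites. We prove
the second bound for all these restrictions, by induction on the number of
sites retained, with $N$ fixed. The empty set is trivial. From now on $\HH$
denotes one such restriction, and the $v_x$ of the deleted sites are not
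moved. We may assume that almost surely the levels of every restriction are
positive and distinct, and that no eigenvector vanishes at any site
\cite{generic}.

To construct the deformation, let $\Psi=\Psi_1$, and define unit vectors
$\xi_x\in\mathbb R^\nu$ by
\begin{equation}
\hat\xi_x=\frac{2\Psi(x)\Psi(x)^\dagger}{|\Psi(x)|^2}-1,\qquad
\Xi=\bigoplus_x\hat\xi_x,\qquad T_u(v)=v+u\,\xi(v).
\end{equation}
The vector $\xi_x$ is the electron-hole pseudospin of the lowest state at
site $x$. Since $\CC\Psi(x)$ is orthogonal to $\Psi(x)$, we have
$\Xi\Psi=\Psi$ and $\Xi\,\CC\Psi=-\CC\Psi$. The map $T_u$ replaces $\HH$ by
$\HH+u\Xi$, with $\|\Xi\|=1$. It therefore shifts the eigenvalue of $\Psi$ by
exactly $u$, and leaves $\Psi$ itself unchanged \cite{credit}.

We need the Jacobian $J_u$ of $T_u$. The derivative $\partial\xi/\partial v$
takes its values in the space of vectors $b=(b_x)$ with $b_x\cdot\xi_x=0$ for
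all $x$. Hence $J_u$ is the determinant of $1+u\,\partial\xi/\partial v$
restricted to that space. Write $\hat b=\bigoplus_x\hat b_x$, and note that
\begin{equation}
\Psi(x)^\dagger\hat b_x\Psi(x)=|\Psi(x)|^2\,b_x\cdot\xi_x=0,\qquad
|\hat b_x\Psi(x)|=|b_x|\,|\Psi(x)| .
\end{equation}
By counting dimensions, $b\mapsto\hat b\Psi$ is a real-linear isomorphism
onto the space ${\cal K}$ of wave functions that are orthogonal to $\Psi(x)$
at every site. The projector onto ${\cal K}$ is $Q=\frac12(1-\Xi)$.

A variation of $v$ in the direction $b$ changes $\Psi$ by
$d\Psi=(E_1-\HH)^{-1}\hat b\Psi$, with the inverse taken on $\Psi^\perp$.
Differentiation of $\Xi\Psi=\Psi$ gives $(d\Xi)\Psi=2Q\,d\Psi$. The
isomorphism thus turns $\partial\xi/\partial v$ into $2B$, where
\begin{equation}
B=Q(E_1-\HH)^{-1}Q
\end{equation}
is a Hermitian operator on ${\cal K}$. The mirror state $\CC\Psi$ lies in
${\cal K}$, and is an eigenvector of $B$ with eigenvalue $1/(2E_1)$. Call the
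other eigenvalues $B_j$. The real determinant of an $\FF$-linear Hermitian map
is the $\beta$th power of its determinant over $\FF$, so
\begin{equation}
\label{eq:jac}
J_u=\Bigl(1+\frac{u}{E_1}\Bigr)^\beta\prod_j(1+2uB_j)^\beta,\qquad
\sum_jB_j^2\le\sum_{k\ge2}\left[\frac1{(E_k-E_1)^2}+\frac1{(E_k+E_1)^2}\right].
\end{equation}
The inequality holds because compression does not increase the
Hilbert-Schmidt norm. The first factor of $J_u$ is the origin of the gap: it
expands a set of samples with a very low level into a much larger set.

How far we may move is controlled by
\begin{equation}
Y=R+\sum_{k\ge2}E_k^{-2}.
\end{equation}
Fix $E$. For $r=4E,8E,16E,\ldots$, let $\Omega_r$ be the event that $p(v)>0$,
$E_1\le E$, and $(20r)^{-2}<Y\le(10r)^{-2}$. Take $r/2\le u\le r$. On
$\Omega_r$ we have $E_2\ge10r$, so Eq.~(\ref{eq:jac}) gives
$4u^2\sum_jB_j^2\le\frac12$ and hence $\prod_j(1-4u^2B_j^2)\ge\frac12$. Also
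$u^2/E_1^2-1\ge c(r/E)^2$. It follows that
$|J_uJ_{-u}|\ge c(r/E)^{2\beta}$. Property (a) applies to $h=u\xi$, and the
inequality of arithmetic and geometric means yields
\begin{equation}
\label{eq:amgm}
p(T_uv)\,|J_u|+p(T_{-u}v)\,|J_{-u}|\ge c\,(r/E)^\beta\,p(v)
\quad\mbox{on }\Omega_r .
\end{equation}

Next we locate the image $v'=T_{\pm u}v$. The orthogonal complement of $\Psi$
and $\CC\Psi$ is invariant under $\HH$ and $\Xi$. On it the levels move by at
most $r\le E_k/10$, and so remain at or above $9r$. The lowest level at $v'$
is therefore $u\pm E_1$. Its eigenvector is $\Psi$ for the upper sign and
$\CC\Psi$ for the lower sign, so that $\xi(v')=\pm\xi(v)$. In both cases
$v=v'-u\,\xi(v')$, which shows that $T_{\pm u}$ is one-to-one on $\Omega_r$.
By (a) we also have $Y(v')\ge cY(v)\ge c/r^2$. Integrating
Eq.~(\ref{eq:amgm}) over $\Omega_r$ and changing variables, we obtain
\begin{equation}
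(r/E)^\beta\Prob(\Omega_r)\le C\Prob\bigl(|E_1-u|\le E,\ Y\ge c/r^2\bigr).
\end{equation}
A further integration over $r/2\le u\le r$ supplies one more power of $E/r$:
\begin{equation}
\label{eq:shell}
\Prob(\Omega_r)\le C\,(E/r)^\nu\,
\Prob\bigl(r/4\le E_1\le2r,\ Y\ge c/r^2\bigr).
\end{equation}

To sum over $r$ we introduce
\begin{equation}
F=Y^{(\beta-1)/2}\sum_k\frac{1}{E_k^2+1/Y}.
\end{equation}
On the event on the right of Eq.~(\ref{eq:shell}) we have $r^{-\nu}\le CF$,
and at most four of these events occur together. The events $\Omega_r$ cover
the case $E_1\le E$, $Y\le(40E)^{-2}$, in which $\NN(E)=1$. If instead
$Y>(40E)^{-2}$, then each $E_k\le E$ contributes at least $cE^{-\nu}$ to $F$.
Altogether,
\begin{equation}
\label{eq:NF}
\langle\NN(E)\rangle\le CE^\nu\langle F\rangle .
\end{equation}

Now put $Z_x=\sum_k(E_k^{(x)})^{-2}$ and $Y_x=R_x+Z_x$. Neither depends on
$V_x$, and $Y\le\theta_x^2Y_x$ by Eq.~(\ref{eq:inter}) and (b). Inserting
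$\sum_x|\Psi_k(x)|^2=1$ into $F$ gives
\begin{equation}
F\le\sum_x\theta_x^3\,Y_x^{(\beta-1)/2}\sum_k\frac{|\Psi_k(x)|^2}{E_k^2+1/Y_x}.
\end{equation}
We average term $x$ over $V_x$, using (b) and Eq.~(\ref{eq:local}) with
$\eta=Y_x^{-1/2}$. The result is
\begin{equation}
\label{eq:Fbound}
\langle F\rangle\le C\sum_x\langle Y_x^{\beta/2}\rangle
\le CN\bigl(\bar R^{\beta/2}+\max_x\langle Z_x^{\beta/2}\rangle\bigr).
\end{equation}

It remains to close the induction. Let $K=C_0N(N^\beta+\bar R^{\beta/2})$,
and assume that $\langle\NN^{(x)}(E)\rangle\le KE^\nu$ for all $x$ and $E$.
Interpolation with the linear bound gives
$\langle\NN^{(x)}(E)\rangle\le CK^{2/3}N^{1/3}E^{1+2\beta/3}$. Split the sum
$Z_x$ at $E_k^{(x)}=1/N$. By the linear bound, the upper part has mean at
most $CN^2$. For the lower part, the power $\beta/2$ of the sum is at most
the sum of the powers, whose mean is
\begin{equation}
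N^\beta\langle\NN^{(x)}(1/N)\rangle
+\beta\int_0^{1/N}\frac{\langle\NN^{(x)}(E)\rangle}{E^{\beta+1}}\,dE
\le C\bigl(N^\beta+K^{2/3}N^{(\beta-2)/3}\bigr).
\end{equation}
Since $N^\nu\le K/C_0$, Eq.~(\ref{eq:Fbound}) becomes
$\langle F\rangle\le C(C_0^{-1}+C_0^{-1/3})K$, with $C$ independent of $C_0$.
For large enough $C_0$, Eq.~(\ref{eq:NF}) gives
$\langle\NN(E)\rangle\le KE^\nu$. The Proposition is proved.

We apply it to the Hamiltonian of the contact,
\begin{equation}
\label{eq:schur}
\HH_S=\HH_{SS}-\HH_{SS^c}(\HH_{S^cS^c})^{-1}\HH_{S^cS},
\end{equation}
whose inverse is the restriction of $G=\HH^{-1}$ to $S$ \cite{invertible}. It
has the form (\ref{eq:ham}), and it depends on the $v_x$ only through the
additive term $\bigoplus_x\hat v_x$. In model B the density $p$ is Gaussian,
and $p(v+h)p(v-h)\ge p(v)^2\exp(-\sum_x|h_x|^2/\gamma^2)$. Properties (a) and
(b) hold with $\theta_x=1$ and $R=\bar R=N/\gamma^2=N^2/g$. The counting
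function of $\HH_S$ therefore satisfies
\begin{equation}
\label{eq:contact}
\langle\NN_S(E)\rangle\le Cf(NE).
\end{equation}

In model A the pair potential is not random. We make it so by a complex gauge
transformation. Let the $\zeta_x$, $x\in S$, be independent of each other and
of $H$, with density proportional to $\ell_x^4$ on the disc
$\ell_x\equiv\frac14-|\zeta_x-1|^2>0$. Put $z_x=\zeta_x^{1/2}$ (principal
branch) on $S$ and $z_x=1$ elsewhere, and define
\begin{equation}
\label{eq:gauge}
\HH'={\cal Z}\HH{\cal Z}^\dagger,\quad{\cal Z}_{xx}={\rm diag}(z_x,z_x^*),\qquad
H'_{xy}=z_xH_{xy}z_y^*,\quad\Delta'_x=\zeta_x\Delta_x ,
\end{equation}
with ${\cal Z}$ block diagonal. Then $\HH'_S={\cal Z}\HH_S{\cal Z}^\dagger$,
and corresponding levels of $\HH_S$ and $\HH_S'$ differ by at most a factor
of two. We take for $\omega$ the bond amplitudes $H'_{xy}$. Given $\omega$,
the density of $v'$ is
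\begin{equation}
\label{eq:dens}
p(v')\propto\prod_{x\in S}\frac{\ell_x^4}{|\zeta_x|^{1+D_x}}
\exp\Bigl[-\tfrac12\Bigl(\frac{V'_x}{|\zeta_x|}-\bar V_x\Bigr)^2\Bigr]
\prod_{\rm bonds}\exp\Bigl[-\frac1{2w_{xy}^2}
\Bigl|\frac{H'_{xy}}{z_xz_y^*}-\bar H_{xy}\Bigr|^2\Bigr],
\end{equation}
where $\zeta_x=\Delta'_x/\Delta_x$ and $D_x\le D$ is the number of bonds at
$x$. We choose
\begin{equation}
\label{eq:R}
R=\frac{16}{\gamma^2}\Bigl[\sum_{x\in S}\bigl(\kappa^{-2}+\ell_x^{-2}+V_x'^2\bigr)
+\sum_{\rm bonds}\frac{|H'_{xy}|^2}{w_{xy}^2}\Bigr].
\end{equation}

To verify (a), let $\bar h=\max_x|h_x|\le R^{-1/2}$. Along the segment
$v'+th$, $|t|\le1$, each $\zeta_x$ moves by at most
$\bar h/\gamma\le\ell_x/4$ and each $V'_x$ by at most $1$. Hence $\ell_x$ and
$R$ change by bounded factors. The second $t$-derivative of the logarithm of
a site factor in Eq.~(\ref{eq:dens}) is bounded in modulus by
$C(\bar h/\gamma)^2(\ell_x^{-2}+\kappa^{-2}+V_x'^2)$. For a bond factor the
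bound is $C(\bar h/\gamma)^2(\kappa^{-2}+|H'_{xy}|^2/w_{xy}^2)$. There are at
most $DN$ bonds, so $|d^2\ln p/dt^2|\le CR\bar h^2\le C$, which gives (a).

To verify (b), note that $V'_x$ is conditionally Gaussian, with mean
$|\zeta_x|\bar V_x$ and standard deviation $|\zeta_x|\in(\frac12,\frac32)$.
Take $\theta_x=1+\bigl|V'_x-|\zeta_x|\bar V_x\bigr|$, and let $R_x$ be eight
times the expression (\ref{eq:R}) with the term $V_x'^2$ omitted. Since
$V_x'^2\le7\theta_x^2/\kappa^2$, we have $R\le\theta_x^2R_x$. Moreover
$\langle R_x\rangle\le CN/(\kappa\gamma)^2=CN^2/g$. Thus
Eq.~(\ref{eq:contact}) holds in model A as well. For $N=M$ it is part (i) of
Theorem 1.

For part (ii) we open the contact. Let
${\cal G}={\rm diag}(H-iP,\,-H^*-iP)^{-1}$, and write $\HH={\cal G}^{-1}+X$.
On the event ${\cal A}$ we have $\|{\cal G}\|<\tau$, $X=PXP$, and
$\|X\|\le2$. The identity
${\cal G}-{\cal G}^\dagger=2i{\cal G}P{\cal G}^\dagger=2i{\cal G}^\dagger P{\cal G}$
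shows that $\|{\cal G}P\|^2$ and $\|P{\cal G}\|^2$ are at most $\tau$. Denote
singular values, in decreasing order, by $\lambda_j$. From
$G={\cal G}-{\cal G}X{\cal G}+{\cal G}XGX{\cal G}$ we get
\begin{equation}
\lambda_j(G)\le3\tau+4\tau\lambda_j(PGP).
\end{equation}
If $\lambda_j(G)\ge1/E\ge6\tau$, then $\lambda_j(PGP)\ge1/(8\tau E)$. Hence
$\NN(E)\le\NN_S(8\tau E)$ on ${\cal A}$, and Eq.~(\ref{eq:contact}) completes
the proof of Theorem 1.

For $\beta=2$ the second term of $f$ has the form of Eq.~(\ref{eq:rmt}). We
can test the bound against an exactly reducible case, a chiral mode on a ring.
It shows that {\em in model B with $\beta=2$ and $N=M$, for every $M$,
$\gamma$, and $s\le1$, there is a background for which
$\Prob(E_1\le s/M)\ge cf(s)$.} The background has long range:
\begin{equation}
\HH^0_{xy}=i\,{\rm sgn}(x-y)+\hat b,\qquad x,y=1,\ldots,M,
\end{equation}
with $b\in\mathbb R^3$ to be chosen. In this example $v_x$ denotes the random
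part of the diagonal block. Define
$\phi_x=\sum_{y\le x}\Psi(y)-\sum_{y>x}\Psi(y)-i\hat b\sum_y\Psi(y)$. Then
$\Psi(x)=\frac12(\phi_x-\phi_{x-1})$ and
$(\HH^0\Psi)(x)=\frac i2(\phi_x+\phi_{x-1})$. With $U(m)=(1+im)(1-im)^{-1}$,
the eigenvalue equation is equivalent to $\phi_x=-U(\hat v_x-E)\phi_{x-1}$
and $\phi_0=-U(\hat b)\phi_M$. Therefore $E$ is an eigenvalue precisely if
\begin{equation}
\label{eq:transfer}
(-1)^{M+1}U(\hat b)\,{\cal T}(E),\qquad
{\cal T}(E)=U(\hat v_M-E)\cdots U(\hat v_1-E),
\end{equation}
has eigenvalue $1$.

The matrix ${\cal T}(0)$ lies in SU(2). The off-diagonal element of
$U(\hat v_x)$ is odd in $\Delta_x$ and at most $2|\Delta_x|$ in modulus,
while the diagonal elements are even. Cross terms thus average to zero, and
$\langle|{\cal T}_{12}(0)|^2\rangle\le8g$. By Markov's inequality, with
probability at least $\frac12$ we have both $|{\cal T}_{12}(0)|^2\le32g$ and
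$\sum_x|v_x|^2\le12M$. The second condition implies, for $0\le E\le1$,
\begin{equation}
i\,{\cal T}^{-1}\frac{d{\cal T}}{dE}\ge\sum_x\frac{2}{1+(1+|v_x|)^2}\ge c_1M,
\end{equation}
so both eigenphases of the matrix (\ref{eq:transfer}) decrease at a rate of
at least $c_1M$. The first condition confines ${\cal T}(0)$ to a tube around
a great circle of SU(2). For $\epsilon=c_1s/2$, the tube can be covered by
$C\epsilon^{-1}[1+\min(1,g)/\epsilon^2]$ balls of radius $\epsilon$. One of
them carries probability at least $cf(s)$, jointly with the second condition.
Since $U(\hat b)$ ranges over all of SU(2) except $-1$, we may take its center
to be $(-1)^{M+1}U(\hat b)^{-1}$. On that event the eigenphases at $E=0$ are
$\pm\vartheta$ with $0\le\vartheta\le2\epsilon$. The upper one reaches zero at
some $E\le s/M$, as claimed.

We now go beyond the mean number of levels. For the rest of the paper $N=M$,
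and constants may also depend on $\gamma$ and $\kappa$. The distribution of
Altland and Zirnbauer contains a factor $E_k^\beta$ for each level. These
factors persist, as an upper bound, on any lattice.

\medskip\noindent{\bf Theorem 2.} {\em Let $N=M$. In both models, with $C$
depending only on $D$, $\kappa$, and $\gamma$, and for all positive
$\epsilon_j$ and $E$,}
\begin{gather}
\label{eq:joint}
\Prob(E_1\le\epsilon_1,\ldots,E_k\le\epsilon_k)\le\prod_{j=1}^k(CM\epsilon_j)^\nu,\\
\label{eq:ipr}
\Bigl\langle\sum_{E_k\le E}\sum_x|\Psi_k(x)|^{2\nu}\Bigr\rangle\le CME^\nu .
\end{gather}

By Eq.~(\ref{eq:ipr}), except with probability $Cs^\nu/A$, every state with
$E_k\le s/M$ satisfies $\sum_x|\Psi_k(x)|^{2\nu}\le AM^{-\beta}$. By
H\"older's inequality, a set that carries half the weight of such a state has
at least $(2^\nu A)^{-1/\beta}M$ sites. A level on the scale $1/M$ is thus,
with high probability, spread over a finite fraction of the grain.

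The proof needs only the disorder at a single site. In model A we use $\HH'$
of Eq.~(\ref{eq:gauge}), and in model B we set $\HH'=\HH$. Condition on all
elements of $\HH'$ other than $v'_x$. This fixes $\zeta_y$ for $y\ne x$, and
hence $\HH^{(x)}$. We claim that the conditional densities of $\Delta'_x$ and
of $v'_x$ are bounded by a quantity $\varrho_x$ with
\begin{equation}
\label{eq:rho}
\langle\varrho_x^2\,|\,\HH^{(x)}\rangle\le C .
\end{equation}
In model B a constant will do. In model A, integrate Eq.~(\ref{eq:dens}) over
$V'_x$. The density of $\zeta_x$ is then $\ell_x^4$ times a function whose
logarithm has Lipschitz constant at most
$L_x=C(1+\sum_y|H'_{xy}/w_{xy}|^2)\ge1$. Contract the disc towards any of its
points by a factor $1/(2L_x)$. Since $\ell_x$ is concave, the density on the
contracted disc is at least $c$ times its value at that point. The density is
therefore at most $CL_x^2$. Given $\zeta_x$, the density of $V'_x$ is
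bounded. So $\varrho_x=CL_x^2$ works, and Eq.~(\ref{eq:rho}) holds because
$|H'_{xy}|\le\frac32|H_{xy}|$ and the bonds at $x$ are independent of
$\HH^{(x)}$.

Write ${\cal Z}_{xx}\Sigma_x(iE){\cal Z}_{xx}^\dagger=\hat a'+i(\sigma'-E)$.
By Eq.~(\ref{eq:self}), $a'$ and $\sigma'$ are fixed by the conditioning.
Moreover $|v_x-a|$ and $\sigma$ agree with $|v'_x-a'|$ and $\sigma'$ to within
a factor of two. Equation (\ref{eq:nx}) thus gives
$n_x(E)\le CE\sigma'/(|v'_x-a'|^2+\sigma'^2)$. The integral of the $\nu$th
power of this expression over $v'_x\in\mathbb R^\nu$ is independent of
$\sigma'$ \cite{multifractal}, and so
\begin{equation}
\label{eq:moment}
\langle n_x(E)^\nu\,|\,\HH^{(x)}\rangle\le CE^\nu .
\end{equation}
Summation over $x$ proves Eq.~(\ref{eq:ipr}). If $E_1\le\epsilon_1$, then
$1\le\NN(\epsilon_1)^\nu\le M^{\nu-1}\sum_xn_x(\epsilon_1)^\nu$. By
Eq.~(\ref{eq:inter}), the other conditions in Eq.~(\ref{eq:joint}) imply
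$E_j^{(x)}\le\epsilon_{j+1}$ for $j<k$. The left-hand side of
Eq.~(\ref{eq:joint}) is therefore at most $C(M\epsilon_1)^\nu$ times the
largest probability of these $k-1$ conditions on $\HH^{(x)}$. Since
$\HH^{(x)}$ is a model of the same type, induction on $k$ completes the proof
of Theorem 2. Notice that this single-site argument would give
$\gamma^{-\beta}$ in place of the factor $g^{-\beta/2}$ of Theorem 1. The
collective criterion $g\gtrsim1$ requires the deformation $T_u$.

In an insulator the factor $M^\nu$ is reduced to $M$, and the bound becomes
two-sided.

\medskip\noindent{\bf Theorem 3.} {\em In either model, let the grain be a
box in $\mathbb Z^d$ with free or periodic boundary conditions, with
$N=M\ge2$. Suppose that $\HH$ connects nearest neighbors only, and that
$\langle|\HH_{xy}|^2\rangle\le L$ for all $x,y$. In model A suppose also that
every nearest-neighbor pair is a bond, with $w_{xy}\ge1/L$. If $G=\HH^{-1}$
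satisfies
\begin{equation}
\label{eq:loc}
\langle|G_{xy}|^q\rangle\le Le^{-\mu|x-y|}\quad\mbox{for all }x,y,
\end{equation}
for some $0<q\le1$ and $\mu>0$, then
\begin{equation}
\label{eq:sf}
cME^\nu\le\langle\NN(E)\rangle\le CME^\nu,\qquad0<E\le1 .
\end{equation}
The constants depend on $d,\kappa,\gamma,L,q,\mu$, but not on the size of the
box. Condition (\ref{eq:loc}) holds, with $q=\frac12$ and with $L,\mu$
independent of the size, whenever $\langle|\HH_{xy}|\rangle$ for $x\ne y$ is
below a positive constant that depends only on $d$.}
\medskip

We first bound the tail of $G_{xy}$ for $x\ne y$. Each $2\times2$ block of a
matrix that anticommutes with $\CC$ is a multiple of a unitary matrix, so the
norms of such blocks multiply. Eliminating all other sites, we write
\begin{equation}
\begin{pmatrix}G_{xx}&G_{xy}\\G_{yx}&G_{yy}\end{pmatrix}
=\begin{pmatrix}\hat a&m\\m^\dagger&\hat b\end{pmatrix}^{-1},\qquad
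\varphi_{xy}\equiv\frac{|G_{xy}|}{|G_{xx}|}=\frac{|m|}{|b|},\quad
\varphi_{yx}=\frac{|m|}{|a|}.
\end{equation}
Here $a-v_x$, $b-v_y$, and $m$ depend on neither $v_x$ nor $v_y$. We have
$|G_{xy}|=\varphi_{xy}/|\hat a-m\hat b^{-1}m^\dagger|$. Suppose that
$|G_{xy}|>t$. If $\varphi_{xy}\le2$, then $v_x$ lies in a ball of radius
$\varphi_{xy}/t$. If $\varphi_{yx}\le2$, the same holds with $x$ and $y$
interchanged. If both ratios exceed $2$, then
$1/t>|m|-|a||b|/|m|\ge|a|$, so $v_x$ lies in a ball of radius $1/t$.

In each case the center and radius of the ball do not depend on the variable
that it confines. We apply this to $\HH'$, for which $|G_{xy}|$ and
$\varphi_{xy}$ change only by bounded factors. Equation (\ref{eq:rho}) and
the Cauchy-Schwarz inequality give
\begin{equation}
\label{eq:tail}
\Prob(|G_{xy}|>t)\le Ct^{-\nu}
\bigl\langle\min(1,\varphi_{xy})^{2\nu}+\min(1,\varphi_{yx})^{2\nu}\bigr\rangle^{1/2}.
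\end{equation}
This also holds for $x=y$, with $\varphi_{xx}=1$, because
$G_{xx}^{-1}=\hat v_x-\Sigma_x$ with $\Sigma_x=\Sigma_x(0)$.

So far Eq.~(\ref{eq:loc}) has not been used, and Eq.~(\ref{eq:tail}) holds
with sites deleted. Since $\nu>1$, it implies
$\langle|G^{(x)}_{yy'}|\rangle\le C$. By Eq.~(\ref{eq:self}) it follows that
\begin{equation}
\label{eq:tight}
\langle|\Sigma_x|\rangle\le C,\qquad\langle|G_{xx}|^{-1}\rangle\le C,
\end{equation}
and these bounds too hold with sites deleted. Now Eq.~(\ref{eq:loc}) yields
$\langle\varphi_{xy}^{q/2}\rangle\le\langle|G_{xy}|^q\rangle^{1/2}
\langle|G_{xx}|^{-q}\rangle^{1/2}\le Ce^{-\mu|x-y|/2}$. Substitution into
Eq.~(\ref{eq:tail}) gives
\begin{equation}
\label{eq:decay}
\Prob(|G_{xy}|>t)\le Ct^{-\nu}e^{-\mu|x-y|/4}.
\end{equation}

To pass from matrix elements to levels we use
\begin{equation}
\Phi(A,t)=\sum_j\bigl(\lambda_j(A)-t\bigr)_+
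=\max_{n\ge0}\Bigl[\sum_{j\le n}\lambda_j(A)-nt\Bigr].
\end{equation}
The sum of the $n$ largest singular values is a norm, and it does not increase
if $A$ is replaced by its block-diagonal part \cite{bhatia}. Hence $\Phi$ has
the same monotonicity, and $\Phi(A+A',t+t')\le\Phi(A,t)+\Phi(A',t')$.
Decompose $G=\sum_rG^{[r]}$, where $G^{[r]}$ contains the blocks $G_{x,x+r}$
with displacement $r$. The nonzero singular values of $G^{[r]}$ are the
numbers $|G_{x,x+r}|$, each taken twice. Choose $t_r=ct\,e^{-\mu|r|/16}$ such
that $\sum_rt_r\le t$. Integration of Eq.~(\ref{eq:decay}) from $t_r$ to
infinity gives
\begin{equation}
\langle\Phi(G,t)\rangle\le CM\sum_re^{-\mu|r|/4}\,t_r^{-\beta}\le CMt^{-\beta}.
\end{equation}
Since $\NN(E)\le E\,\Phi(G,1/(2E))$, this is the upper bound in
Eq.~(\ref{eq:sf}).

The lower bound rests on the estimate
\begin{equation}
\label{eq:lower}
\Prob(|G_{xx}|>t)=\Prob(|\hat v_x-\Sigma_x|<1/t)\ge ct^{-\nu},\qquad t\ge1.
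\end{equation}
In model B it is immediate from Eq.~(\ref{eq:tight}), because $v_x$ is
independent of $\Sigma_x$ and its density is bounded below on bounded sets.

In model A, pick a neighbor $y$ of $x$ and write $(G^{(x)}_{yy})^{-1}=\hat a$.
The electron-hole element of $G^{(x)}_{yy}$ is $F_y=a_\Delta/|a|^2$, where
$a_\Delta$ is the pairing component of $a$. We have $\langle|a|\rangle\le C$
by Eq.~(\ref{eq:tight}), and $\Prob(|a_\Delta|\le\epsilon)\le C\epsilon^2$ by
the density bound on $\Delta'_y$. With probability at least $\frac12$,
therefore, $|F_y|\ge c$ and all blocks of $G^{(x)}$ among the neighbors of
$x$ are bounded by $C$. Independently, with probability at least $c$, all
$|H_{xy'}|\le1$ for $y'\ne y$, $y'\ne x$. The electron-hole element of
$\Sigma_x$ is then a quadratic polynomial in $H_{xy}$, with bounded
coefficients and leading coefficient $-F_y$. It takes the value $\Delta_x$ at
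a complex point of bounded modulus, and stays within $1/(2t)$ of $\Delta_x$
on a disc of radius $c/t$. The amplitude $H_{xy}$ falls in this disc with
probability at least $c/t^2$. The electron-electron element of $\Sigma_x$ is
then bounded, and $V_x$ falls within $1/(2t)$ of it with probability at least
$c/t$. This proves Eq.~(\ref{eq:lower}).

Passing to the block-diagonal part of $G$ and using Eq.~(\ref{eq:lower}), we
find for $E\le1$
\begin{equation}
2\int_0^E\frac{\langle\NN(E')\rangle}{E'^2}\,dE'
=\langle\Phi(G,1/E)\rangle\ge2\sum_x\bigl\langle(|G_{xx}|-1/E)_+\bigr\rangle
\ge cME^\beta .
\end{equation}
By the upper bound already proved, the range $E'<\vartheta E$ contributes at
most $CM(\vartheta E)^\beta$ to the integral. The remaining range contributes
at most $\langle\NN(E)\rangle/(\vartheta E)$. A small fixed $\vartheta$ gives
the lower bound in Eq.~(\ref{eq:sf}).

The last assertion of Theorem 3 follows by the fractional-moment method
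\cite{am,loc}. For $y\ne x$ one has
$G_{xy}=-G_{xx}\sum_{x'\ne x}\HH_{xx'}G^{(x)}_{x'y}$. Since $|G_{xx}|^{-1}$ is
at least the distance from $V_x$ to a number that does not depend on $V_x$,
the average of $|G_{xx}|^{1/2}$ over $V_x$ is bounded by an absolute constant
$C_2$. Therefore
\begin{equation}
\langle|G_{xy}|^{1/2}\rangle\le C_2\sum_{x'\ne x}
\langle|\HH_{xx'}|^{1/2}\rangle\,\langle|G^{(x)}_{x'y}|^{1/2}\rangle .
\end{equation}
Iteration gives exponential decay as soon as
$2dC_2\max_{x'\ne x}\langle|\HH_{xx'}|\rangle^{1/2}<1$. This completes the
proof. In such an insulator the lowest excitation is, with high probability,
at least of order $M^{-1/\nu}$, far above the scale $1/M$.

To conclude, the gap of Altland and Zirnbauer does not depend on ergodicity.
In lattice models with local Gaussian disorder it follows from the
electron-hole symmetry, under the counterpart of the condition
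$g_{\rm A}\gtrsim1$ that was found in random-matrix theory, and, for a point
contact, a bound on the dwell time. The same repulsion produces the power
law of Senthil and Fisher in the localized phase. Three limitations remain.
Our bounds concern the counting function, and do not give the exact level
distribution. Their energy scale is set by the disorder strength, and for a
short-range metal we have no matching lower bound. By Theorem 2, a lower bound
on $\Prob(E_1\le s/M)$ would establish extended states. Finally, we need some
disorder in the hopping or in the coupling, although for a large grain very
little suffices. Whether a random potential and a uniform magnetic field alone
enforce the cubic law is an open problem.

\begin{thebibliography}{99}
\bibitem{generic} Add to the background $\varepsilon$ times an independent
Gaussian matrix of the form (\ref{eq:ham}), and regard it as part of $\omega$.
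The distribution of $\HH$ is then absolutely continuous. A zero level, a
degenerate level, and a level common to $\HH$ and $\HH^{(x)}$ are each
described by a polynomial equation, which a generic diagonal matrix does not
satisfy. They therefore have probability zero. An eigenvector that vanishes at
$x$ would give a common level. The bound (\ref{eq:prop}) is uniform in
$\varepsilon$, and passes to $\varepsilon=0$ by Fatou's lemma applied to the
number of $E_k<E$.
\bibitem{invertible} If $H_{S^cS^c}$ is singular, add to it a small multiple
of the unit matrix. The bounds are uniform, and the condition on $H$ in
${\cal A}$ is open, so the shift can be removed at the end by Fatou's lemma.
The linear bound in Eq.~(\ref{eq:prop}) shows that $\HH_S$, and hence $\HH$,
is then almost surely invertible.
\end{thebibliography}

\end{document}
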